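# Estimating a Monotone Curve with Two Plateaus from Four Doses under Unknown Berkson and Response Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dose-response curve is observed with $n$ repeats at each of finitely many doses. The doses have Berkson error, the responses have independent additive error, and neither error distribution is known. The curve is assumed to increase continuously between two plateaus, which contain the extreme doses. The dose error has median zero and a continuous, strictly increasing distribution function. For designs with a dose on the rising part, we give a necessary and sufficient condition for the curve to be identified without side information. Four suitably placed doses satisfy it. Three doses, or any number of equally spaced doses, never do. Under Sobolev smoothness of order $s\ge4$ and regularity conditions, which require light-tailed response errors no smoother than the Laplace, we find the order of the pointwise minimax mean square error for every design whose gaps are short enough. For almost every such design with four doses the order is $n^{-(2s-1)/(2s+2)}$. No design improves this rate, even when the two errors are known to be normal and Laplace.

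**Key Words:** errors in variables, bio-assay, blind deconvolution, Diophantine approximation, asymptotic optimality

## 1. Introduction

A bio-assay ordinarily uses a few doses and many experimental units at each. Suppose that the nominal doses are $0=x_1<\dots<x_k=1$, and that each unit receives its nominal dose plus an unobserved error. The responses follow the model of Berkson (1950),

$$Y_{ji}=m(x_j+U_{ji})+\epsilon_{ji},\qquad j=1,\dots,k,\quad i=1,\dots,n. \tag{1.1}$$

Here the $U_{ji}$ have distribution function $F$, the $\epsilon_{ji}$ have distribution function $G$, and all errors are independent. We wish to estimate $m$ when $m$, $F$ and $G$ are all unknown.

Perera and Schucany (n.d.) showed that kernel regression on an equally spaced design is inconsistent under Berkson error. They proposed subtracting an estimate of the leading bias term, pointed to repeats as a source of information about the error variance, and regarded exact removal of the bias as unattainable. Delaigle, Hall and Qiu (2006), Meister (2010), and Proksch, Bissantz and Holzmann (2020) remove the bias by deconvolving the conditional mean. They need outside knowledge of $F$ and a design that fills an interval. Wang (2004) estimates the Berkson error distribution along with $m$, but both are parametric. Schennach (2013) leaves all three functions unspecified, using an instrument and a continuously distributed predictor. Identification without side information was obtained by Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) for classical errors, which follow a different model.

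In ordinary nonparametric regression, $k$ design points reveal only $k$ values of the curve. We show that in (1.1) four design points can reveal the whole curve, with no instrument, control group or validation sample. The main structural assumption is that $m$ increases from one plateau to another and that the extreme doses lie on the plateaus. To our knowledge this is the first nonparametric identification or rate result for (1.1) with finitely many doses and both error distributions unknown.

Section 2 describes the model and the two ideas behind the results. Section 3 characterizes the identifying designs, assuming nothing about $G$ except mean zero. Section 4 gives the order of the minimax risk as an explicit function of the design, for smooth $m$ and $F$ and for response errors no smoother than the Laplace. Proofs are in the Appendix.

## 2. Berkson Models with Repeats

The following conditions are assumed throughout.

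**(M)** The function $m$ is continuous. For some unknown $0<\alpha<\beta<1$, it equals an unknown constant $m_-$ on $(-\infty,\alpha]$, is strictly increasing on $J=(\alpha,\beta)$, and equals an unknown constant $m_+$ on $[\beta,\infty)$.

**(F)** $F(0)=1/2$, and $F$ is continuous and strictly increasing on $[-1,1]$.

**(G)** $E(\epsilon)=0$.

Normal errors of any positive variances satisfy (F) and (G). Let $P_j$ be the distribution of $m(x_j+U)$, with distribution function $H_j$ and characteristic function $p_j$. Let $\phi_j$ and $\gamma$ be the characteristic functions of $Y_{j1}$ and $\epsilon$. Then

$$\phi_j=p_j\gamma,\qquad H_j(m(t))=F(t-x_j)\quad(\alpha\le t<\beta). \tag{2.1}$$

The first task is to remove the unknown factor $\gamma$. Neither extreme dose is a control, since almost half of its units may miss the plateau. However, $P_1$ has an atom of mass greater than $1/2$ at its left end, and $P_k$ has one at its right end. Apart from linear terms, $\log p_1$ and $\log p_k$ are therefore Fourier transforms of signed measures on opposite half-lines. They can be separated in the observable function $\log(\phi_1/\phi_k)$.

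This is a Wiener–Hopf factorization (Feller 1971, Chapter XVIII), used in signal processing to separate minimum-phase and maximum-phase factors (Oppenheim and Schafer 1975). Cancelling a common factor between two channels is the device of Xu, Liu, Tong and Kailath (1995). The logarithmic series is the one used in decompounding (Buchmann and Grübel 2003).

The second task is to separate $m$ from $F$. With no response error, (2.1) is a transformation model, as studied for continuous predictors by Horowitz (1996). Suppose that the doses are equally spaced with gap $d$, and put $\psi(t)=t+c\sin(2\pi t/d)$ for small $c$. Then $(m\circ\psi,F\circ\psi)$ produces the same data as $(m,F)$. Incommensurable gaps are needed to exclude such perturbations. This principle goes back at least to Levine (1970), and related orbit arguments appear in D'Haultfœuille and Février (2015) and Torgovitsky (2015).

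## 3. Identification from Finitely Many Doses

Call two points of $J$ *linked* if one can be reached from the other by finitely many steps of the form $x_i-x_j$, always landing in $J$. This partitions $J$ into classes. A quantity is *identified* if it is the same for all triples that satisfy (M), (F) and (G) and give the same $k$ response distributions.

<u>Theorem 1.</u>

*Assume (M), (F) and (G).*

*(a) The distributions $G,P_1,\dots,P_k$ are identified.*

*(b) Suppose that some dose lies in $J$. Then $m$ is identified if and only if at most countably many classes are finite. In that case $F$ is identified on $\bigcup_j(J-x_j)$. The condition holds whenever two positive differences $d,d'$ of doses satisfy $d+d'<\beta-\alpha$ and $d/d'$ is irrational.*

*(c) If $k\le3$, or if all doses are rational, then $m$ is not identified, whatever the true triple may be.*

For example, the design

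$$x_j=2^{(j-1)/3}-1,\qquad j=1,2,3,4, \tag{3.1}$$

or about $0,\ 0.26,\ 0.59,\ 1$, identifies every curve with $\beta-\alpha>0.59$. Thus four is the smallest number of doses that can identify $m$.

If $U=\sigma v$ and the distribution of $v$ is known, then part (b) also identifies $\sigma$, which is the quantity that Perera and Schucany needed. In general the shape of $F$ outside $\bigcup_j(J-x_j)$ has no effect on the data.

## 4. Asymptotic Optimality

Fix an interval $I=[u_0,u_1]\subset(0,1)$, an integer $s\ge4$ and a constant $L$. Write $W^s$ for the Sobolev space of functions with $s$ square-integrable derivatives. Let $\Theta$ be the set of triples that satisfy (M), (F), (G) and the following conditions.

**(A1)** $1/L\le\alpha\le u_0-1/L$ and $u_1+1/L\le\beta\le1-1/L$. Also $|m|\le L$, $\|m\|_{W^s(J)}\le L$, and $m'(t)\ge L^{-1}\min(t-\alpha,\beta-t)^L$ on $J$.

**(A2)** $\|F\|_{W^s[-1,1]}\le L$, and $f=F'\ge1/L$ on $[-1,1]$.

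**(A3)** $\epsilon$ has a density bounded by $L$, $Ee^{|\epsilon|/L}\le L$, and $|\gamma(\omega)|\ge L^{-1}(1+\omega^2)^{-1}$.

Condition (A1) lets the curve meet its plateaus at corners or with contact of finite order. Condition (A3) covers Laplace errors and centered gamma errors with shape between 1 and 2. It excludes normal response errors, but it is not needed for consistency.

<u>Proposition 1.</u>

*Assume (M), (F), (G), (A1) and (A2). There is an estimator that converges to $m$ uniformly, almost surely, whenever some dose lies in $J$ and at most countably many classes are finite.*

Let $d_j=x_{j+1}-x_j$. For rates we consider the designs with

$$d_1\ge1/L,\qquad d_1+d_j\le|I|-1/L\quad(j=1,\dots,k-1). \tag{4.1}$$

The design (3.1) qualifies when $I=[0.15,0.85]$ and $L\ge40$. Define

$$R_n=\inf_{\hat m}\ \sup_{\Theta}\ \sup_{t\in I}E\{\hat m(t)-m(t)\}^2,\qquad \rho_q^2=\sum_{j=1}^{k-1}\sin^2(\pi qd_j/d_1).$$

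<u>Theorem 2.</u>

*Let $s\ge4$ and let $L$ be sufficiently large, depending on $s$ and $I$. There are positive constants $c,C$, depending only on $s,k,L,I$, such that for every $n$ and every design satisfying (4.1),*

$$cB_n\le R_n\le CB_n,\qquad B_n=\sum_{q=1}^\infty\frac1{q^{2s}+n\rho_q^2/q^2}. \tag{4.2}$$

*The upper bound also holds for estimating $F(t-x_j)$, $t\in I$. The lower bound holds even if $G$ is known to be standard Laplace and $F$ is known to be symmetric.*

The $q$th term of $B_n$ is the cost of the perturbation $\sin(2\pi qt/d_1)$. When all gaps are close to multiples of its period, $\rho_q$ is small and the perturbation is hard to detect. A series of this form occurs in the linear problem of boxcar deconvolution. Our evaluation of it follows the division into three zones in Johnstone and Raimondo (2004).

For a fixed design, let $\tau=\inf\{v>0:\inf_q q^v\rho_q>0\}$, with $\tau=\infty$ if there is no such $v$.

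<u>Theorem 3.</u>

*Let $s$ and $L$ be as in Theorem 2.*

*(a) Suppose that $F$ is known to be standard normal, $G$ is known to be standard Laplace, and the $kn$ nominal doses may be chosen anywhere, even sequentially. The minimax risk over (M) and (A1) is still at least $cn^{-(2s-1)/(2s+2)}$.*

*(b) For a fixed design satisfying (4.1),*

$$\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\min\left\{\frac{2s-1}{2s+2},\ \frac{s}{s+1+\tau}\right\}.$$

*If $\tau<(s+1)/(2s-1)$, then $R_n\asymp n^{-(2s-1)/(2s+2)}$.*

*(c) The last condition on $\tau$ holds for almost every design with $k\ge4$, and for (3.1). It fails for every symmetric design with $k=4$.*

Within $\Theta$, therefore, four well-placed doses attain the rate of the best experiment with known error distributions. The same four doses serve for every $s\ge4$. Exact irrationality is not needed at a given sample size. Because (4.2) is uniform in the design, and only $q\le n^{1/(2s+2)}$ affect its order, the interior doses in (3.1) may be rounded to within a small multiple of $n^{-3/(4s+4)}$.

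## 5. Conclusions

For a monotone curve whose plateaus contain the extreme doses, repeats at four suitably placed doses permit the whole measurement error bias to be removed asymptotically. Equal spacing, as in serial dilution on a logarithmic scale, prevents this for every fixed number of doses.

The results use exact plateaus and error distributions that do not change with the dose. For normal response errors we have proved identification and consistency, but no rate. The estimator in Theorem 2 uses $s$ and $L$ and begins with a nonconvex minimization. Adaptive and computationally convenient versions remain to be found.

## 6. Appendix

Unless stated otherwise, $c$ and $C$ depend only on $s,k,L,I$. We write $\|\cdot\|_v$ for the norm of $W^v(\mathbb R)$, $\|\cdot\|_{L^r}$ for the norm of a random variable, and $\langle\omega\rangle=1+|\omega|$. The empirical characteristic function at dose $j$ is $\hat\phi_j$, and $\Delta_j=\hat\phi_j-\phi_j$. A tilde marks quantities belonging to a second parameter value. The inverse of $m$ on $J$ is $\Lambda$.

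### 6.1 Proof of Theorem 1

(a) Suppose that two triples give the same response distributions. Near zero, $\gamma$ and $\tilde\gamma$ do not vanish, so

$$\tilde p_jp_1=\tilde p_1p_j,\qquad j=1,\dots,k. \tag{6.1}$$

These functions are entire, and hence (6.1) holds everywhere.

Write $P_1=\pi_1\delta_{m_-}*(\delta_0+A)$, where $\pi_1=F(\alpha)>1/2$ and $A$ is a measure on $(0,\infty)$ of mass less than one. The geometric series gives a convolution inverse $P_1^{-1}$, which is a finite signed measure on $[-m_-,\infty)$. Similarly $P_k^{-1}$ exists and is carried by $(-\infty,-m_+]$. By (6.1),

$$\tilde P_1*P_1^{-1}=\tilde P_k*P_k^{-1}.$$

This measure has total mass one and is carried by $[\tilde m_--m_-,\infty)\cap(-\infty,\tilde m_+-m_+]$. Thus $\tilde m_--m_-\le\tilde m_+-m_+$, and exchanging the triples gives equality. The measure is therefore a point mass, so $\tilde P_1$ is a translate of $P_1$. Their means agree by (G). Hence $\tilde P_1=P_1$ and $\tilde m_\pm=m_\pm$. Since $p_1$ has no real zero, $\tilde G=G$, and (6.1) gives $\tilde P_j=P_j$.

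(b) Put $\lambda(t)=\tilde\Lambda(m(t))-t$. This function is continuous and of bounded variation on $\bar J$. By (a) and (2.1),

$$F(t-x_j)=\tilde F(t+\lambda(t)-x_j),\qquad t\in J. \tag{6.2}$$

Since $\tilde F$ is injective on $[-1,1]$, $\lambda$ is constant on each class. By Banach's indicatrix theorem, almost every level set of a continuous function of bounded variation is finite (Natanson 1955, Chapter VIII). A nonconstant $\lambda$ would thus give uncountably many finite classes. If $\lambda$ is constant, then (6.2) at $t=x_j\in J$ gives $\lambda=0$. This proves sufficiency and the assertion about $F$.

Conversely, suppose that uncountably many classes are finite. Choose a finite class $O$ that avoids the countable set $\{0,\alpha,\beta\}+\sum_j\mathbb Zx_j$, and put $O'=\bigcup_j(O-x_j)$. For $u\in O'$, each point $u+x_j$ lies in $O$ or outside $\bar J$. Take a nonzero smooth bump $b$ with $|b'|<1$, supported in a sufficiently small neighborhood of zero, and set

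$$\mu=\sum_{t\in O}b(\cdot-t),\qquad \mu^*=\sum_{u\in O'}b(\cdot-u).$$

Then $\mu$ vanishes outside $J$, $\mu^*(0)=0$, and $\mu^*(t-x_j)=\mu(t)$ on $\bar J$. The functions $\tilde m(t)=m(t+\mu(t))$ and $\tilde F(u)=F(u+\mu^*(u))$ satisfy (M) and (F). By (2.1) they give the same $H_j$, although $\tilde m\ne m$. This argument does not need a dose in $J$.

Finally, let $d+d'<|J|$. Every $t\in J$ lies in a half-open subinterval of $J$ of length $d+d'$. Exactly one of the steps $+d$ and $-d'$ stays in that subinterval, and the resulting map is a rotation. Its orbits are infinite when $d/d'$ is irrational.

(c) If all doses are rational, each class lies in a translate of a lattice and is finite. This includes $k=2$. If $k=3$, every available step equals $\pm x_2$ modulo 1. For irrational $x_2$, the forward and backward orbits of this rotation both enter the arc complementary to $J$. Again every class is finite, and the converse in (b) applies. ∎

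### 6.2 Proof of Proposition 1

Let $\mathcal K$ be the set of pairs $(m,F|_{[-1,1]})$ that satisfy (M), (F), (A1) and (A2). It is compact in the uniform norm, and each $P_j$ is a weakly continuous function on it. From a fixed dense sequence in $\mathcal K$, choose the first pair that minimizes

$$\Big|\bar Y_1-\int y\,d\tilde P_1\Big|+\sum_j\int_{-1}^1|\tilde p_j\hat\phi_1-\tilde p_1\hat\phi_j|\,d\omega$$

to within $1/n$. Almost surely, this criterion converges uniformly on $\mathcal K$ to its population version, which vanishes at the true pair. Every limit point of the estimates therefore satisfies (6.1) and has the correct mean at $x_1$. The proof of Theorem 1 used only these facts to conclude that $\tilde m=m$. ∎

### 6.3 Proof of Theorem 2: Upper Bound

Put $B=B_n$, $N_0=n^{1/(2s+2)}$ and $N=\lceil B^{-1/(2s-1)}\rceil$. The terms with $q\ge N_0$ show that $B\ge cN_0^{1-2s}$. Since also $B\le2$,

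$$N^{1-2s}\asymp B,\qquad N\le CN_0\le Cn^{1/10},\qquad N^3\le CnB. \tag{6.3}$$

In particular $B\ge c/n$, so we may assume that $n$ is large.

Let $\mathcal W$ be the space of $\Psi\in W^2(\mathbb R)$ supported in $[-L,L]$. Put $\|D\|_*=\sup\{|\int\Psi D|:\Psi\in\mathcal W,\ \|\Psi\|_2\le1\}$. The first lemma removes the response error.

<u>Lemma 1.</u>

*There are estimators $\hat H_j$ and, for each triple in $\Theta$, an event $\Omega$ with $P(\Omega^c)\le C/n$, such that*

$$\big\|1_\Omega\|\hat H_j-H_j\|_*\big\|_{L^4}\le Cn^{-1/2}. \tag{6.4}$$

*Moreover, for each nonrandom $\Psi\in\mathcal W$ supported in $m(I)$,*

$$\Big\|1_\Omega\int\Psi(\hat H_j-H_j)\Big\|_{L^2}\le Cn^{-1/2}\|\Psi\|_1+Cn^{-3/5}\|\Psi\|_2. \tag{6.5}$$

*Proof. Step 1: factorization.* Now $\pi_1\ge1/2+L^{-2}$. With $A$ as in Section 6.1, put $\nu_1=\sum_{l\ge1}(-1)^{l+1}A^{*l}/l$. Define $\nu_k$ on $(-\infty,0)$ in the same way from $P_k$, and let $\nu=\nu_1-\nu_k$. Each moment of $|\nu|$ is bounded uniformly over $\Theta$.

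By (A1), $m(t)-m_-\ge c(t-\alpha)^{L+1}$ on $J$, with a similar bound at $\beta$. Since $f$ is bounded on $[-1,1]$ and $A^{*l}((0,z])\le A((0,z])^l$,

$$|\nu|([-z,z])\le Cz^{1/(L+1)}. \tag{6.6}$$

We also have $|\phi_1|,|\phi_k|\ge c\langle\omega\rangle^{-2}$. With continuous logarithms and $\psi_\omega(y)=e^{i\omega y}-1-i\omega y$,

$$\ell(\omega):=\log\frac{\phi_1(\omega)}{\phi_k(\omega)}=i\omega(m_--m_+)+\int(e^{i\omega y}-1)\,d\nu,$$

$$\log p_1(\omega)=i\omega EY_{11}+\int_{y>0}\psi_\omega\,d\nu.$$

*Step 2: the estimator.* Choose $0<\iota\le1/200$ so small that $T=n^{1/4-2\iota}$ satisfies $T^{-2-1/(L+1)}\le n^{-1/2}$. Let $K$ be smooth, even and supported in $[-1,1]$, with $K(0)=1$. Put $h(\xi)=K(\xi/T)/(2\pi i\xi)$ and

$$\Pi g(\omega)=\tfrac12g(\omega)+\mathrm{p.v.}\!\int h(\xi-\omega)g(\xi)\,d\xi,$$

$$Qg(\omega)=\Pi g(\omega)-\Pi g(0)-\omega(\Pi g)'(0).$$

For $|\omega|\le T$, $Qg(\omega)$ depends only on the restriction of $g$ to $[-2T,2T]$. The operator $Q$ annihilates affine functions. It sends $\xi\mapsto e^{i\xi y}$ to $\psi_\omega(y)S(Ty)$, where

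$$S(y)=\frac12+\frac1{2\pi}\int K(\xi)\frac{\sin\xi y}{\xi}\,d\xi.$$

Here $S'$ is a Schwartz function, and $S-1_{(0,\infty)}$ decreases faster than any power. Using (6.6) and $\psi_\omega(y)=-\omega^2y^2/2+O(|\omega y|^3)$, we obtain

$$Q\ell(\omega)-\int_{y>0}\psi_\omega\,d\nu=a'\omega^2+O(n^{-1/2}|\omega|^3/T),\qquad|a'|\le Cn^{-1/2}. \tag{6.7}$$

Let $\hat\ell$ be the continuous logarithm of $\hat\phi_1/\hat\phi_k$ on $[-2T,2T]$. For $|\omega|\le T$ put

$$\hat p_j(\omega)=\frac{\hat\phi_j(\omega)}{\hat\phi_1(\omega)}\exp\{i\omega\bar Y_1+Q\hat\ell(\omega)\}.$$

Set $\hat p_j=0$ for $|\omega|>T$, and everywhere if $\hat\ell$ does not exist. Fix a smooth compactly supported $\zeta$ equal to one near $[-L,L]$, and define

$$\hat H_j(y)=\mathrm{Re}\int_{-\infty}^y\frac{\zeta(z)}{2\pi}\int e^{-i\omega z}\hat p_j(\omega)\,d\omega\,dz.$$

For $\Psi\in\mathcal W$, write $\zeta(z)\int_z^\infty\Psi=\int w(\omega)e^{i\omega z}d\omega$. Then

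$$\int\Psi(\hat H_j-H_j)=\mathrm{Re}\int w(\hat p_j-p_j),\qquad\int\langle\omega\rangle^{2v+2}|w|^2\le C\|\Psi\|_v^2\quad(v=1,2). \tag{6.8}$$

*Step 3: bounds for $Q$.* Using a fixed smooth cutoff, split any $g$ as $g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ is supported in $[-2,2]$ and $g^{\rm hi}$ vanishes on $[-1,1]$. Since $h$ is odd and $|h^{(l)}(\xi)|\le C|\xi|^{-l-1}$ for $l\le3$,

$$|Qg^{\rm lo}(\omega)|\le C\langle\omega\rangle\|g\|_{C^2[-2,2]}. \tag{6.9}$$

Also,

$$Qg^{\rm hi}(\omega)=\tfrac12g^{\rm hi}(\omega)+\mathrm{p.v.}\!\int\{h(\xi-\omega)-h(\xi)+\omega h'(\xi)\}g^{\rm hi}(\xi)\,d\xi.$$

Suppose that $\|g\|_{C^2[-2,2]}\le1$, and that $|g|\le\langle\xi\rangle^r$ and $|g'|\le n^2$ on $[-2T,2T]$, where $r$ is 2 or 4. Let $|\omega|\le T$. The range $|\xi|\le2\langle\omega\rangle$ contributes $O(\langle\omega\rangle^r\log n)$, where the derivative bound is used on $|\xi-\omega|<n^{-2}$. Outside this range the expression in braces is $\omega^2h''(\xi)/2+O(|\omega|^3\xi^{-4})$. With $a_g=\frac12\int h''g^{\rm hi}$, it follows that

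$$\begin{aligned}&|Qg|\le C\langle\omega\rangle^2\log n&&(r=2),\\&|Qg-a_g\omega^2|\le CT\langle\omega\rangle^3\log n,\quad|a_g|\le CT^2&&(r=4).\end{aligned} \tag{6.10}$$

*Step 4: linearization.* Put $\vartheta=n^{-1/2+\iota}$. Let $\Omega$ be the event that $|\Delta_j^{(l)}|\le\vartheta$ on $[-2T,2T]$ for all $j$ and all $l\le2$. For every $r\ge2$ and $l\le3$, the moment inequality for independent sums gives $E|\Delta_j^{(l)}(\xi)|^r\le C_rn^{-r/2}$. Also $\sup|g|^r\le C_r\int(|g|^r+|g'|^r)$ on intervals of length at least one. Markov's inequality with large $r$ gives $P(\Omega^c)\le C/n$.

Note that $\vartheta T^2\log n\to0$ and $\vartheta^2T^2\log^2n\le Cn^{-1/2}$. On $\Omega$,

$$\hat\ell-\ell=\log(1+\Delta_1/\phi_1)-\log(1+\Delta_k/\phi_k)=g_1+g_2,$$

where $g_1=\Delta_1/\phi_1-\Delta_k/\phi_k$. Step 3 applies to $g_1/(C\vartheta)$ with $r=2$, and to $g_2/(C\vartheta^2)$ with $r=4$.

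Put $z=i\omega\bar Y_1+Q\hat\ell-\log p_1$. For $|\omega|\le T$,

$$\hat p_j=(p_j+\Delta_j/\gamma)\,e^z/(1+\Delta_1/\phi_1).$$

Each of $z$, $\Delta_j/\gamma$ and $\Delta_1/\phi_1$ is $O(\vartheta\langle\omega\rangle^2\log n)=o(1)$. Expanding, and using (6.7) and (6.10), we find that on $\Omega$

$$\hat p_j-p_j=Z_j1_{[-T,T]}+a\omega^2p_j+\mathrm{rem}_j,\qquad|a|\le Cn^{-1/2}, \tag{6.11}$$

where $a$ does not depend on $\omega$ and

$$Z_j=\Delta_j/\gamma+p_j\{i\omega(\bar Y_1-EY_{11})+Qg_1-\Delta_1/\phi_1\}.$$

The remainder is at most $Cn^{-1/2}\langle\omega\rangle^3/T$ for $|\omega|\le T$, and at most $1+Cn^{-1/2}\omega^2$ elsewhere. Since $T\ge n^{6/25}$,

$$\int|\mathrm{rem}_j|^2\langle\omega\rangle^{-6}\le C\{(nT)^{-1}+T^{-5}\}\le Cn^{-6/5}.$$

Its contribution to (6.8) is therefore at most $Cn^{-3/5}\|\Psi\|_2$. The middle term of (6.11) contributes $\mathrm{Re}\,a\int\Psi'\,dP_j$, which is at most $Cn^{-1/2}\|\Psi\|_2$ in absolute value. If $\Psi$ is supported in $m(I)$, where $P_j$ has a bounded density, the bound improves to $Cn^{-1/2}\|\Psi\|_1$.

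*Step 5: the linear term.* We claim that

$$\Big\|\int_{-T}^TwZ_j\Big\|_{L^4}\le Cn^{-1/2}\|\Psi\|_1,\qquad\Psi\in\mathcal W. \tag{6.12}$$

For the terms containing $\bar Y_1$ and $Qg_1^{\rm lo}$, use (6.9), the moment bounds of Step 4 on $[-2,2]$, and $\int\langle\omega\rangle|w|\le C\|\Psi\|_1$.

For $Qg_1^{\rm hi}$, put $\varphi(y)=\int_{-T}^Twp_je^{i\omega y}d\omega$ and

$$\Gamma(y)=S(Ty)\{\varphi(y)-\varphi(0)-y\varphi'(0)\}.$$

The expression in braces and its derivative are bounded by $|y|^{3/2}\|\varphi''\|_0$ and $|y|^{1/2}\|\varphi''\|_0$. The product rule gives $\|\Gamma''\|_0\le C\|\varphi''\|_0\le C\|\Psi\|_1$, uniformly in $T$. Write $\Gamma''(y)=-\int V(\xi)e^{i\xi y}d\xi$, where $V$ is supported in $[-2T,2T]$. The action of $Q$ on exponentials and two integrations by parts give

$$\int_{-T}^Twp_j\,Qg^{\rm hi}=\int V(\xi)\xi^{-2}g^{\rm hi}(\xi)\,d\xi.$$

Thus every remaining term in (6.12) has the form $\int u\Delta_l$, with $u$ nonrandom, supported in $[-2T,2T]$, and $\|u\|_0\le C\|\Psi\|_1$. This is a centered average of $n$ independent copies of $X=\int u(\xi)e^{i\xi Y_{l1}}d\xi$. The density of $Y_{l1}$ is at most $L$, so $E|X|^2\le2\pi L\|u\|_0^2$. Also $|X|^2\le4T\|u\|_0^2$. The fourth moment of the centered average is therefore at most $C(n^{-2}+Tn^{-3})\|u\|_0^4$. This proves (6.12), and hence (6.5).

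Finally, let $(\Psi_i)$ be an orthonormal basis of $\mathcal W$. The embedding of $\mathcal W$ in $W^1$ is Hilbert–Schmidt, so $\sum_i\|\Psi_i\|_1^2\le C$. The squared norm of the linear functional in (6.12) is the sum of the squared moduli of its values at the $\Psi_i$. Minkowski's inequality and Step 4 now give (6.4). ∎

The second lemma solves the difference equations that link the doses. By (4.1), some dose $x_{j_0}$ lies in $I$.

<u>Lemma 2.</u>

*Let $\lambda,r_1,\dots,r_k$ have $W^s(I)$ norms at most $C$. Suppose that*

$$\lambda(t+d_j)-\lambda(t)=r_{j+1}(t+d_j)-r_j(t),\qquad\lambda(x_{j_0})=r_{j_0}(x_{j_0}), \tag{6.13}$$

*where the first equation holds whenever $t,t+d_j\in I$. Let $X$ denote $\lambda(t)$ or $r_i(t)$, for some $t\in I$. There are smooth functions $\kappa_j$, supported in $I$ and not depending on the functions $\lambda,r_1,\dots,r_k$, such that*

$$\Big|X-\sum_j\int\kappa_jr_j\Big|\le CB^{1/2},\qquad\|\kappa_j\|_{1+v}\le C(nB)^{1/2}N^v\quad(v=0,1,2). \tag{6.14}$$

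*Proof.* For $r_i(t)$, use a smooth one-sided kernel of order $s$ with bandwidth $|I|/(2N)$, directed toward the midpoint of $I$. Taylor's formula bounds the error by $CN^{1/2-s}$. The $W^{1+v}$ norm of the kernel is at most $CN^{3/2+v}$. Now (6.3) gives (6.14).

For $\lambda(t)$, put $d=d_1$, $e_q(t)=e^{2\pi iqt/d}$ and $D_j(t)=\lambda(t+d_j)-\lambda(t)$. Choose a smooth $\chi$ supported in $[u_0,u_0+d+1/L]$ with $\sum_l\chi(t+ld)=1$. One is obtained by convolving the indicator of an interval of length $d$ with a fixed bump. The periodic function

$$\lambda^\circ(t)=\sum_l(\chi\lambda)(t+ld)$$

has Fourier coefficients $c_q=d^{-1}\int\chi\lambda\bar e_q$, and $\sum_q|q|^{2s}|c_q|^2\le C$. For $t\in I$, telescoping expresses $\lambda(t)-\lambda^\circ(t)$ through a bounded number of values of $D_1$. By (6.13), $\lambda(t)$ therefore equals

$$\sum_{q\ne0}c_q\{e_q(t)-e_q(x_{j_0})\} \tag{6.15}$$

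plus a bounded number of values of the $r_j$, with bounded coefficients. Those values have already been treated.

Let $\mathcal S=\{1\le q\le N:n\rho_q^2\ge q^{2s+2}\}$. The definition of $B$ and (6.3) give

$$\sum_{q\ge1,\ q\notin\mathcal S}q^{-2s}\le CB,\qquad\sum_{q\in\mathcal S}q^2\rho_q^{-2}\le2nB. \tag{6.16}$$

By the Cauchy–Schwarz inequality, dropping the terms with $|q|\notin\mathcal S$ from (6.15) costs at most $CB^{1/2}$.

To recover the other terms, put $\chi_j(t)=\sum_{l\ge1}\{\chi(t+ld-d_j)-\chi(t+ld)\}$. The corresponding sum over all integers $l$ vanishes. By (4.1), $\chi_j$ is therefore supported in $[u_0,u_1-d]$. It satisfies $\chi_j(t-d)-\chi_j(t)=\chi(t-d_j)-\chi(t)$. Changes of variable now give

$$d\,\{e_q(d_j)-1\}\,c_q=\int\{\chi D_j-e_q(d_j)\chi_jD_1\}\,\bar e_q.$$

For each $q$ with $|q|\in\mathcal S$, choose $j$ with $|e_q(d_j)-1|\ge2\rho_{|q|}/\sqrt k$. Substitute into (6.15), express the $D_j$ by (6.13), and take real parts. Each resulting test function is a bounded number of products of a smooth cutoff and a trigonometric polynomial. The polynomials have coefficients $O(1/\rho_{|q|})$ for $|q|\in\mathcal S$, and no other terms. The norm bounds follow from (6.16). ∎

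*Construction of the estimator.* From a fixed dense sequence in $\mathcal K$, choose the first pair $(\tilde m,\tilde F)$ that minimizes $\max_j\|\hat H_j-\tilde H_j\|_*$ to within $1/n$. For $t\in I$, take the $\kappa_j$ that Lemma 2 provides for $\lambda(t)$. Define

$$\tilde\Psi_j=\frac{\kappa_j(\tilde\Lambda)\,\tilde\Lambda'}{\tilde f(\tilde\Lambda-x_j)},\qquad\hat\lambda=\sum_j\int\tilde\Psi_j(\tilde H_j-\hat H_j),\qquad\hat m(t)=\tilde m(t+\hat\lambda),$$

where $\tilde\Psi_j=0$ outside $\tilde m(I)$.

Put $\eta=\max_j\|\hat H_j-H_j\|_*+1/n$. Then $\|\tilde H_j-\hat H_j\|_*\le\eta$ and $\|\tilde H_j-H_j\|_*\le2\eta$. We work on $\Omega\cap\{\eta\le\eta_0\}$, for a small constant $\eta_0$. By Lemma 1 the complement has probability at most $C/n\le CB$. This suffices because $|\hat m|\le L$.

*Exact linear equations.* By (A1), there is a constant $c_0>0$ with $m(I)\subset[m_-+2c_0,m_+-2c_0]$ throughout $\mathcal K$. Between $m_-$ and $\tilde m_-$ we have $|H_1-\tilde H_1|>1/2$. Between $m_+$ and $\tilde m_+$ we have $|H_k-\tilde H_k|>1/2$. For small $\eta_0$ this forces $|m_\pm-\tilde m_\pm|\le c_0$.

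Let $\mathcal E$ be the smallest interval containing $m(I)\cup\tilde m(I)$. It lies inside both ranges, at distance at least $c_0$ from their ends. On $\mathcal E$, therefore, $\Lambda$ and $\tilde\Lambda$ have bounded $W^s$ norms and derivatives bounded below. The functions $H_j$ and $\tilde H_j$ are uniformly Lipschitz there. Testing against a narrow bump shows that $|H_j-\tilde H_j|\le L^{-2}$ on $\mathcal E$ if $\eta_0$ is small.

For $t\in I$, define

$$\lambda(t)=\tilde\Lambda(m(t))-t,\qquad r_j(t)=t+\lambda(t)-x_j-\tilde F^{-1}(F(t-x_j)).$$

The inverse exists in $[-1,1]$. Indeed, $F(t-x_j)$ is within $L^{-2}$ of $\tilde F(t+\lambda(t)-x_j)$, while $|t+\lambda(t)-x_j|\le1-1/L$ and $\tilde f\ge1/L$. These functions satisfy (6.13) exactly. Their $W^s(I)$ norms are bounded, because in the chain rule the derivatives of order $s$ occur linearly and all lower derivatives are bounded. Moreover,

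$$(\tilde H_j-H_j)(m(t))=f_j^*(t)r_j(t),\qquad f_j^*(t)=\int_0^1\tilde f\{t+\lambda(t)-x_j-ur_j(t)\}\,du.$$

On $m(I)$ define

$$\Psi_j^*=\frac{\kappa_j(\Lambda)\Lambda'}{f_j^*(\Lambda)},\qquad\Psi_j=\frac{\kappa_j(\Lambda)\Lambda'}{f(\Lambda-x_j)},$$

and set both to zero elsewhere. Then $\int\kappa_jr_j=\int\Psi_j^*(\tilde H_j-H_j)$, and $\Psi_j$ is nonrandom. Since $s\ge4$, the factors multiplying $\kappa_j(\Lambda)$ are bounded in $C^2$. Hence $\|\Psi_j^*\|_v+\|\Psi_j\|_v\le C\|\kappa_j\|_v$ for $v\le2$.

Put $\delta=\sup_I|\lambda|+\max_j\sup_I|r_j|$ and $Z=n^{1/2}\eta$. Apply the last identity with the test functions of Lemma 2 for each value of $\lambda$ and of the $r_j$. Since $B^{1/2}N\le CN^{3/2-s}$, this gives

$$\delta\le CB^{1/2}(1+ZN)\le C(1+Z)N^{-2}. \tag{6.17}$$

*Effect of estimating the test functions.* We claim that

$$\|\tilde\Psi_j-\Psi_j\|_2+\|\Psi_j^*-\Psi_j\|_2\le C(\|\kappa_j\|_1+\delta\|\kappa_j\|_3). \tag{6.18}$$

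We have $|m-\tilde m|\le C\delta$ on $I$, and $|F-\tilde F|\le C\delta$ on $I-x_j$. Second derivatives are bounded, so interpolation gives $|m'-\tilde m'|\le C\delta^{1/2}$ and $|f-\tilde f|\le C\delta^{1/2}$ on these intervals. Each point of $\mathcal E$ is within $C\delta$ of both $m(t)$ and $\tilde m(t)$ for some $t\in I$. Consequently, on $\mathcal E$,

$$|\Lambda-\tilde\Lambda|\le C\delta,\qquad|\Lambda'-\tilde\Lambda'|+|f(\Lambda-x_j)-\tilde f(\tilde\Lambda-x_j)|\le C\delta^{1/2}.$$

Likewise $|f_j^*-f(\cdot-x_j)|\le C\delta^{1/2}$ on $I$.

Differentiate the three test functions up to twice. Every term that does not contain $\kappa_j''$ has $L^2$ norm at most $C\|\kappa_j\|_1$. The coefficients of $\kappa_j''$ differ by at most $C\delta^{1/2}$. Integration along $(1-u)\Lambda+u\tilde\Lambda$, whose derivative in $y$ is bounded below, gives

$$\|\kappa_j''(\Lambda)-\kappa_j''(\tilde\Lambda)\|_{L^2(\mathcal E)}\le C\delta\|\kappa_j\|_3.$$

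Finally, $\delta^{1/2}\|\kappa_j\|_2\le C(\delta\|\kappa_j\|_1\|\kappa_j\|_3)^{1/2}$. This proves (6.18). By (6.14) and (6.17), its right side is at most $C(nB)^{1/2}(1+Z)$.

*The risk.* We have the identity

$$\begin{aligned}\hat\lambda-\sum_j\int\kappa_jr_j=\sum_j\Big\{&\int(\tilde\Psi_j-\Psi_j)(\tilde H_j-\hat H_j)\\&+\int(\Psi_j-\Psi_j^*)(\tilde H_j-H_j)+\int\Psi_j(H_j-\hat H_j)\Big\}.\end{aligned}$$

The first two integrals are at most $CB^{1/2}Z(1+Z)$ in absolute value, and $E(1_\Omega Z^4)\le C$ by (6.4). By (6.5), (6.14) and (6.3), the third has $L^2$ norm on $\Omega$ at most $CB^{1/2}(1+n^{-1/10}N)\le CB^{1/2}$.

Together with (6.14), this bounds the mean square of $\hat\lambda-\lambda(t)$ on our event by $CB$. Since $m(t)=\tilde m(t+\lambda(t))$ and $\tilde m$ is Lipschitz, $R_n\le CB$.

For $F$, use $F(t-x_j)=\tilde F\{t-x_j+\lambda(t)-r_j(t)\}$. Estimate $\lambda(t)-r_j(t)$ in the same way, and truncate the argument to $[-1,1]$. ∎

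### 6.4 Proof of Theorem 2: Lower Bound

Let $b_q$ be the $q$th term of $B$, and let $d=d_1$. Averaging over a subinterval of $I$ of length $d$ gives a point $t_0\in I$ with $\sum_qb_q\sin^2(2\pi qt_0/d)\ge B/2$. For a small constant $c_1$, put

$$a_q=B^{-1/2}b_q\sin(2\pi qt_0/d),\qquad\mu(t)=c_1\sum_qa_q\sin(2\pi qt/d),\qquad\psi(t)=t+\mu(t).$$

Then $\sum_qa_q^2/b_q\le1$. Hence $\|\mu\|_{W^s[-1,1]}\le Cc_1$, and $\psi$ is odd and increasing. Also $\mu(t_0)\ge c_1B^{1/2}/2$.

Let $\mu_j(t)=\mu(t-x_j)-\mu(t)$, and let $M_j$ be its periodic antiderivative with mean zero. Since $|\sin(\pi qx_j/d)|\le\sqrt k\,\rho_q$,

$$\sum_j\int_0^1M_j^2\le Cc_1^2\sum_qa_q^2\rho_q^2/q^2\le Cc_1^2/n. \tag{6.19}$$

We can therefore choose $\alpha'$ and $\beta'$ in the middle thirds of $[0,u_0]$ and $[u_1,1]$ so that

$$\sum_j\{M_j(\alpha')^2+M_j(\beta')^2\}\le Cc_1^2/n. \tag{6.20}$$

Write $[t]_a^b$ for $t$ truncated to $[a,b]$. Let $F$ be standard normal, and compare

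$$m(t)=[t]_{\psi(\alpha')}^{\psi(\beta')}\ \text{ with }F,\qquad\tilde m(t)=\psi\big([t]_{\alpha'}^{\beta'}\big)\ \text{ with }\tilde F=F\circ\psi.$$

In both cases let $\epsilon$ have the density $g(y)=e^{-|y|}/2$. Both triples belong to $\Theta$ for large $L$ and small $c_1$, and both dose errors are symmetric. The two curves have the same plateau levels, and $\tilde m(t_0)-m(t_0)=\mu(t_0)$.

For $\alpha'\le t<\beta'$,

$$(\tilde H_j-H_j)(\psi(t))=\mu_j(t)\int_0^1f\{\psi(t)-x_j+u\mu_j(t)\}\,du.$$

The last integral and $\psi'$ are bounded in $C^1$. Put $A_j(y)=\int_{-\infty}^y(\tilde H_j-H_j)$. This function vanishes to the left of $m_-$ and is constant to the right of $m_+$. Substitute $y=\psi(t)$ and integrate by parts. By (6.19) and (6.20),

$$\int_{m_-}^{m_+}A_j^2+A_j(m_+)^2\le Cc_1^2/n.$$

Since $g''=g-\delta_0$, the two response densities at $x_j$ differ by $g*A_j-A_j$. In absolute value this is at most

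$$Cc_1n^{-1/2}e^{-|y|}+|A_j(y)|1_{[m_-,m_+]}(y).$$

Each response density is at least $ce^{-|y|}$. The chi-square divergence for one observation is therefore at most $Cc_1^2/n$, and the Kullback–Leibler divergence for the whole experiment is bounded. The two-point bound (Tsybakov 2009, Theorem 2.2) gives $R_n\ge c\mu(t_0)^2\ge cB$. ∎

### 6.5 Proof of Theorem 3

(a) Repeat Section 6.4 with $d=|I|$, with every $\rho_q$ replaced by 1, and with $\tilde F=F$. The formula for the difference of the distribution functions now holds at every real dose, with $\mu_j$ replaced by $-\mu$. All bounds are uniform in the dose, because $f$ and $f'$ are bounded. The chain rule for Kullback–Leibler divergence covers sequential designs. The resulting lower bound is $c\sum_q(q^{2s}+n/q^2)^{-1}\ge cN_0^{1-2s}$.

(b) In this part constants may also depend on the design and on $v$. Put $\tau^*=(s+1)/(2s-1)$, which lies in $(1/2,1)$. If $\tau<\infty$, take $v>\max(\tau,1/2)$ with $v\ne\tau^*$. Then $\rho_q\ge cq^{-v}$.

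Since $\rho_{|q-q'|}\le\rho_q+\rho_{q'}$, the integers $q\ge0$ with $\rho_q\le z$ are at least $cz^{-1/v}$ apart. Zero is one of them, so at most $CMz^{1/v}$ lie in $[1,2M]$. Summing over dyadic ranges of $\rho_q$, and using $1/v<2$, gives

$$\sum_{q\le2M}\min(1,z^2/\rho_q^2)\le CMz^{1/v}.$$

Apply this with $z=c(2M)^{-v}$ and with $z=M^{s+1}n^{-1/2}$. The terms of $B_n$ with $M\le q<2M$ then sum to at most

$$C\min\big\{M^{2+2v}/n,\ \ M^{1-2s}(M^{s+1}n^{-1/2})^{1/v},\ \ M^{1-2s}\big\}.$$

Put $N_1=n^{1/(2s+2+2v)}$. For dyadic $M$, use the first bound up to $N_1$, the second between $N_1$ and $N_0$, and the third beyond $N_0$. All three sums are geometric, since $v\ne\tau^*$. Hence

$$B_n\le C(N_1^{-2s}+N_0^{1-2s})=C\{n^{-s/(s+1+v)}+n^{-(2s-1)/(2s+2)}\}.$$

If $\tau<\tau^*$, we may take $v<\tau^*$, and then the second term dominates.

Conversely, $B_n\ge cN_0^{1-2s}$ always. If $0<v<\tau$, then $\rho_q\le q^{-v}$ for infinitely many $q$. At $n=\lceil q^{2(s+1+v)}\rceil$, the $q$th term alone is at least $cn^{-s/(s+1+v)}$. These bounds and Theorem 2 prove (b).

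(c) In a bounded region, the vectors of ratios $(d_2/d_1,\dots,d_{k-1}/d_1)$ with $\rho_q\le q^{-v}$ have measure $O(q^{-v(k-2)})$. By the Borel–Cantelli lemma, $\tau\le1/(k-2)\le1/2$ almost everywhere when $k\ge4$.

For (3.1) the ratios are $2^{1/3}$ and $2^{2/3}$. If $1,\theta_1,\theta_2$ form a basis of a real cubic field, then $\max_i\operatorname{dist}(q\theta_i,\mathbb Z)\ge cq^{-1/2}$ for all $q\ge1$ (Schmidt 1980, Chapter II). Thus again $\tau\le1/2$.

A symmetric design with four doses has $\rho_q=|\sin(\pi qd_2/d_1)|$. Dirichlet's approximation theorem gives $\rho_q\le\pi/q$ for infinitely many $q$, so $\tau\ge1>\tau^*$. ∎

## References

Berkson, J. (1950), Are There Two Regressions?, *Journal of the American Statistical Association*, 45, 164-180.

Buchmann, B. and Grübel, R. (2003), Decompounding: An Estimation Problem for Poisson Random Sums, *Annals of Statistics*, 31, 1054-1074.

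Delaigle, A., Hall, P. and Qiu, P. (2006), Nonparametric Methods for Solving the Berkson Errors-in-Variables Problem, *Journal of the Royal Statistical Society*, B68, 201-220.

D'Haultfœuille, X. and Février, P. (2015), Identification of Nonseparable Triangular Models with Discrete Instruments, *Econometrica*, 83, 1199-1210.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., New York: John Wiley.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022), Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals, *Annals of Statistics*, 50, 303-323.

Horowitz, J.L. (1996), Semiparametric Estimation of a Regression Model with an Unknown Transformation of the Dependent Variable, *Econometrica*, 64, 103-137.

Johnstone, I.M. and Raimondo, M. (2004), Periodic Boxcar Deconvolution and Diophantine Approximation, *Annals of Statistics*, 32, 1781-1804.

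Levine, M.V. (1970), Transformations That Render Curves Parallel, *Journal of Mathematical Psychology*, 7, 410-443.

Meister, A. (2010), Nonparametric Berkson Regression under Normal Measurement Error and Bounded Design, *Journal of Multivariate Analysis*, 101, 1179-1189.

Natanson, I.P. (1955), *Theory of Functions of a Real Variable*, Vol. I, New York: Ungar.

Oppenheim, A.V. and Schafer, R.W. (1975), *Digital Signal Processing*, Englewood Cliffs: Prentice-Hall.

Perera, N.D. and Schucany, W.R. (n.d.), Nonparametric Regression with Measurement Error, Technical Report SMU/DS/TR-278, Department of Statistical Science, Southern Methodist University.

Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous Inference for Berkson Errors-in-Variables Regression under Fixed Design, arXiv:2009.00936.

Schennach, S.M. (2013), Regressions with Berkson Errors in Covariates: A Nonparametric Approach, *Annals of Statistics*, 41, 1642-1668.

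Schennach, S.M. and Hu, Y. (2013), Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information, *Journal of the American Statistical Association*, 108, 177-186.

Schmidt, W.M. (1980), *Diophantine Approximation*, Lecture Notes in Mathematics 785, Berlin: Springer.

Torgovitsky, A. (2015), Identification of Nonseparable Models Using Instruments with Small Support, *Econometrica*, 83, 1185-1197.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, L. (2004), Estimation of Nonlinear Models with Berkson Measurement Errors, *Annals of Statistics*, 32, 2559-2579.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995), A Least-Squares Approach to Blind Channel Identification, *IEEE Transactions on Signal Processing*, 43, 2982-2993.
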